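# LAPLACE TRANSFORM ESTIMATES AND MODERATE DEVIATIONS ON SPARSE RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

**ESTIMÉES DE LA TRANSFORMÉE DE LAPLACE ET DÉVIATIONS MODÉRÉES SUR LES GRAPHES ALÉATOIRES DILUÉS**

ABSTRACT. – Let $f$ be a function of a Poisson random graph or hypergraph with $n$ vertices and constant mean degree. Assume that $f$ has bounded first differences and does not depend on the labelling of the vertices. We prove that $f-\mathbb Ef$ is a stochastic integral against finitely many martingales that do not depend on $f$, up to an error whose log-Laplace transform is at most $\varepsilon n\theta^2$ for large $n$ and $|\theta|\leqslant\delta(\varepsilon)$. We apply this to the free energies of the hard-core model, the Potts antiferromagnet, the $\pm1$ spin glass and random $k$-SAT, at every density and every positive temperature. For these four models, $\log\mathbb E\exp[\theta(f-\mathbb Ef)]\sim\theta^2\mathbb V(f)/2$ whenever $n\to\infty$ and $\theta\to0$. Both tails therefore have the Gaussian exponent, with the true variance, at all distances between $\sqrt n$ and $n$. No rate of convergence is obtained.

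*MSC:* 60E15; 60F10; 05C80; 82B44

*Keywords:* Deviation inequalities; Moderate deviations; Sparse random graphs; Diluted spin glasses

RÉSUMÉ. – Nous montrons qu'à l'échelle des déviations modérées, toute fonction symétrique à différences bornées d'un graphe poissonien dilué est proche d'une intégrale stochastique de dimension finie. Nous en déduisons le comportement gaussien, à cette échelle, de l'énergie libre de quatre modèles de spins, pour toute densité et toute température strictement positive.

## Introduction

Let $f$ be a function of $N$ independent random variables, each of which can change it by a bounded amount, and let $Z=f-\mathbb Ef$. The subject of this paper is the estimate

$$\log\mathbb E\exp(\theta Z)=\frac{\theta^2}{2}\mathbb V(f)+o(N\theta^2),\qquad N\to\infty,\quad\theta\to0,\tag{1}$$

with no relation imposed between $\theta$ and $N$. Suppose that the variance $\mathbb V(f)$ is of order $N$. The values $\theta\asymp N^{-1/2}$ then give a central limit theorem. Larger values determine the logarithm of both tails at every distance $\sqrt N\ll x\ll N$. Even for sums, the range $\theta\to0$ cannot be enlarged in general.

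Catoni [2] bounded the error in (1) by $O(N^{1+\zeta}|\theta|^3)$ when all second differences of $f$ are $O(N^{\zeta-1})$. This gives (1) when $\zeta=0$. Maurer [15] later obtained a Bernstein inequality under a related condition. Catoni also observed that first differences are not enough, because of the example $\sqrt N\varphi(N^{-1/2}\sum_iX_i)$ with $\varphi$ nonlinear.

The free energy of a spin system on a sparse random graph is far from satisfying these hypotheses: two adjacent edges have a second difference of order one. It is, however, invariant under relabelling of the vertices. We show that this symmetry reduces the second order condition to a condition on scalar averages of first differences. We then verify that condition, and so prove (1), for four standard models at every density and every positive temperature. No assumption of replica symmetry or of correlation decay is made.

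For these models the limit of the normalised free energy exists [1]. The Mézard–Parisi formula for it has recently been established for several classes of models [17–19]. The fluctuation results that we know in the literature concern the scale of the standard deviation. They cover the high temperature spin glass [12], the number of solutions of 2-SAT [3], the Ising ferromagnet [6], the matching number [10] and, on the complete graph, mixed $p$-spin models in a field [5]. Larger deviations on sparse graphs have been studied by the cavity and replica methods [20,21]. There, the variance is read from the behaviour of the large deviation function near its minimum. Estimate (1) justifies this exchange of limits.

Our starting point is the formula of [2, Lemma 1.1], which expresses the log-Laplace transform through conditional variances computed under tilted measures. When $|\theta|\gg N^{-1/2}$, the tilted measures are no longer contiguous to the original one. Hence $\mathbb L^2$ expansions such as those of [13] do not suffice. As in [7], the conditional variances must concentrate with exponentially small exceptional probability.

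We obtain this by bounding moments of order proportional to $N$. While few edges have been revealed, the revealed graph has so many automorphisms that the bound is elementary. A log-convexity argument, which S. Chatterjee [4] used for disorder chaos, carries it to all later times.

The first section contains the general theorem. The second treats spin systems. The third transfers the tail estimates to a fixed number of edges and to simple graphs.

## 1. Symmetric functions of independent edges

Fix an integer $k\geqslant2$, a finite set $J$ of marks and a real number $c>0$. An *edge* is an element $e=(j,v_1,\dots,v_k)$ of $J\times[n]^k$. Let $\nu$ be the uniform probability on edges and $\|\cdot\|_\nu$ the norm of $\mathbb L^2(\nu)$. A *graph* $H$ is a finite multiset of edges, and $|H|$ is its cardinality. A *graph parameter* is a real function $f$ of graphs that is invariant under the permutations of $[n]$. We put
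$$\Delta_ef(H)=f(H+e)-f(H).$$

Let edges arrive during the time interval $[0,1]$ according to a Poisson process of intensity $cn\,dt\otimes\nu$. Let $G_t$ be the graph at time $t$, let $G=G_1$, and let $\mathbb E^t$ be the conditional expectation given the history up to time $t$.

When $t$ is fixed, $G'$ denotes the sum of $G_t$ and an independent copy of $G-G_t$. Thus
$$\mathbb E^t[X(G)]\,\mathbb E^t[Y(G)]=\mathbb E^t[X(G)Y(G')].$$
As in [2], $\mathbb P_W$ and $\mathbb E_W$ refer to the probability whose density is proportional to $\exp(W)$.

Let $h_t(e)$ be a bounded function of $(t,G_t,e)$. Its compensated integral is the martingale
$$I_t(h)=\sum_{\text{arrivals }(s,e),\ s\leqslant t}h_{s-}(e)-cn\int_0^t\nu(h_s)\,ds,$$
where $h_{s-}$ is evaluated on the graph just before the arrival. If $f$ has bounded differences, the backward equation for $\mathbb E^tf(G)$ gives
$$Z\overset{\rm def}{=}f(G)-\mathbb Ef(G)=I_1(g),\qquad g_t(e)=\mathbb E^t[\Delta_ef(G)].$$

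Two vertices are adjacent when they occur in a common edge. A *tree* is a connected graph with $r$ edges and $(k-1)r+1$ vertices. For $R\geqslant1$, let $N_R(G,v)$ be the graph rooted at $v$ formed by all the edges that contain a vertex at distance less than $R$ from $v$. The *$R$-type* of $v$ is its isomorphism class. Isomorphisms preserve the root, the marks and the order of the vertices within each edge.

We will use the following standard facts. As $n\to\infty$, $N_R(G,1)$ converges in law to a Galton–Watson tree of height at most $R$, in which each vertex gives birth to a Poisson number of edges of mean $kc$. The limiting probability $\mathsf p(\tau)$ of every tree type $\tau$ is positive. All moments of $|N_R(G,1)|$ stay bounded. The joint law of the types of vertex $1$ in $G$ and $G'$ converges too.

The *$R$-type of an edge* $e=(j,v_1,\dots,v_k)$ is $\omega(G,e)=(j,\tau_1,\dots,\tau_k)$, where $\tau_i$ is the $R$-type of $v_i$ in $G$. The edge need not belong to $G$. The type is *tree-like* if all the $\tau_i$ are trees. Let $A_\omega(G)$ be the average of $\Delta_ef(G)$ over the edges of type $\omega$, or $0$ if there are none. We put
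$$a_\omega(t)=\mathbb E^t[A_\omega(G)],\qquad b_\omega(t,e)=\mathbb E^t\big[\mathbf 1(\omega(G,e)=\omega)\big].$$

**THEOREM 1.1.** – *Let $0<\varepsilon<1$. There are an integer $R$, a finite set $\Omega$ of tree-like $R$-types, a number $\delta>0$ and an integer $n_0$, depending only on $\varepsilon$, $k$, $J$ and $c$, with the following property. For $n\geqslant n_0$ and any graph parameter $f$ such that $|\Delta_ef|\leqslant1$, the function*
$$\hat g_t(e)=\sum_{\omega\in\Omega}a_\omega(t)\,b_\omega(t,e)$$
*satisfies*
$$\mathbb P\big(\|g_t-\hat g_t\|_\nu>\varepsilon\big)\leqslant\exp(-\delta n),\qquad0\leqslant t\leqslant1-\varepsilon,\tag{2}$$
$$\log\mathbb E\exp\big[\theta\big(Z-I_1(\hat g)\big)\big]\leqslant6c\varepsilon\,n\theta^2,\qquad|\theta|\leqslant\delta.\tag{3}$$

We say that a uniformly bounded sequence of random variables $X_n$ *converges exponentially* if, for some constant $a$ and every $\varepsilon>0$,
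$$\limsup_n\frac1n\log\mathbb P(|X_n-a|>\varepsilon)<0.$$
This property is preserved by continuous functions of finitely many sequences. By Markov's inequality, it is also preserved by conditional expectations. To prove it, it is enough to find arbitrarily short fixed intervals, each containing $X_n$ outside an event of exponentially small probability.

**COROLLARY 1.1.** – *Let $f=f_n$ be graph parameters such that $|\Delta_ef|\leqslant B$, with $B$ independent of $n$. Assume that*

(H) *for every $R$, every tree-like $R$-type $\omega$ and every $t\in(0,1)$, $a_\omega(t)$ converges exponentially.*

*Then $\mathbb V(f)/n$ has a limit $\gamma$, and for any nonzero sequence $\theta_n\to0$,*
$$\frac1{n\theta_n^2}\log\mathbb E\exp(\theta_nZ)\longrightarrow\frac\gamma2.\tag{4}$$
*If $\gamma>0$, then for every $\varepsilon\in(0,1)$ there are positive constants $\delta$ and $K$ such that, for large $n$ and for either sign,*
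$$\mathbb P(\pm Z\geqslant x)\leqslant\exp\Big(-\frac{(1-\varepsilon)x^2}{2\mathbb V(f)}\Big),\qquad0\leqslant x\leqslant\delta n,\tag{5}$$
$$\mathbb P(\pm Z\geqslant x)\geqslant\exp\Big(-\frac{(1+\varepsilon)x^2}{2\mathbb V(f)}\Big),\qquad K\sqrt n\leqslant x\leqslant\delta n.\tag{6}$$

*Remark* 1.1. – We have
$$I_1(\hat g)=\sum_{\omega\in\Omega}\int_0^1a_\omega(t-)\,dI_t(b_\omega).$$
The martingales $I_t(b_\omega)$ do not depend on $f$, and their number does not depend on $n$. The theorem assumes nothing about second differences. It applies, for instance, to the independence number and to the maximum cut.

*Remark* 1.2. – Hypothesis (H) cannot be dropped from the corollary. Indeed Catoni's example $\sqrt n\,\varphi((|G|-cn)/\sqrt n)$ is a graph parameter. It is the integral of one random coefficient against one martingale. Theorem 1.1 says that every graph parameter with bounded differences has approximately this form, with finitely many coefficients.

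Let us start the proof with a continuous time version of [2, Lemma 1.1].

**LEMMA 1.1.** – *Assume that $|h|\leqslant B$ and $|\theta|B\leqslant1/2$. Put*
$$Q=cn\int_0^1\mathbb E_{\theta I_t(h)}\big(\|h_t\|_\nu^2\big)\,dt.$$
*Then*
$$\Big|\log\mathbb E\exp[\theta I_1(h)]-\frac{\theta^2}2Q\Big|\leqslant B|\theta|^3Q,$$
*and for any event $E$ and any $t$,*
$$\mathbb P_{\theta I_t(h)}(E)\leqslant\exp(2cnB^2\theta^2)\,\mathbb P(E)^{1/2}.$$

*Proof.* – Compensating the jumps of $\exp[\theta I_t(h)]$ gives
$$\frac d{dt}\log\mathbb E\exp[\theta I_t(h)]=cn\,\mathbb E_{\theta I_t(h)}\,\nu\big(\exp(\theta h_t)-1-\theta h_t\big).$$
For $|x|\leqslant1$ we have $|\exp(x)-1-x-x^2/2|\leqslant|x|^3$, which proves the first inequality. We also have $0\leqslant\exp(x)-1-x\leqslant x^2$, so that
$$0\leqslant\log\mathbb E\exp[\theta I_t(h)]\leqslant cnB^2\theta^2\qquad\text{when }|\theta|B\leqslant1.\tag{7}$$
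The second inequality follows from the Cauchy–Schwarz inequality and from (7) at $\theta$ and $2\theta$. □

We call a random variable $X$ *small* if $\|X\|_p\leqslant K\sqrt{p/n}$ for all $p\geqslant1$. The constant $K$ may depend on $R$ and on other fixed choices, but not on $n$, $t$ or $f$.

Inequality (7) uses no symmetry and holds for any Poisson process of total intensity $cn$. It has the following consequence. If $X$ is a bounded function of $(G_t,\,G-G_t,\,G'-G_t)$ whose differences are $O(1/n)$, then $X-\mathbb EX$ is small.

This applies to the proportion of vertices whose type lies in a given finite set. Indeed, if $v$ has such a type, all the vertices at distance less than $R$ from $v$ have bounded degree. Counting paths through vertices of bounded degree gives:

(∗) *any vertex is at distance less than $R$ from a bounded number of vertices whose type lies in the given finite set.*

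The addition of an edge changes the type of $v$ only if this edge contains a vertex at distance less than $R$ from $v$. So it changes the proportion by $O(1/n)$. In particular, the proportion of vertices of tree type $\tau$ converges exponentially to $\mathsf p(\tau)$. For the same reason, the variables
$$X_{\omega,\omega'}=\nu\{e:\ \omega(G,e)=\omega,\ \omega(G',e)=\omega'\}$$
differ from their means by small variables, and converge exponentially.

The main step concerns the part of $\Delta f$ that the types do not see. Assume that $|\Delta_ef|\leqslant1$, and put
$$w(G,e)=\Delta_ef(G)-A_{\omega(G,e)}(G),\qquad O_t=\nu\big(w(G,\cdot)\,w(G',\cdot)\big).$$
Then $|w|\leqslant2$, and $w(\pi G,\pi e)=w(G,e)$ for every permutation $\pi$. For every graph $G$, the sum of $w(G,\cdot)$ over the edges of any one type is zero. Let
$$t_0=\min\Big\{\frac12,\frac1{2k^2c}\Big\},\qquad\alpha(t)=\min\Big\{1,\frac{\log t}{\log t_0}\Big\},\qquad\alpha(0)=1.$$

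**LEMMA 1.2.** – *There is a constant $K_R$, depending only on $R$, $k$, $J$ and $c$, such that for every $t\in[0,1]$ and every even integer $p\geqslant2$,*
$$\|O_t\|_p\leqslant4\Big(\frac{5k}R+K_R\sqrt{\frac pn}\Big)^{\alpha(t)}.$$

*Proof.* – *Reduction to $t=t_0$.* Mehler's formula on Poisson space [14, Section 3] states that, if $W(G)\in\mathbb L^2$ has the chaos decomposition $\sum_iW_i$, then
$$\mathbb E[W(G)W(G')]=\sum_{i\geqslant0}t^i\,\mathbb E(W_i^2).$$
Apply it to $W=\prod_{l=1}^pw(\cdot,e_l)$ and average over $e_1,\dots,e_p$. This shows that $M(t)=\mathbb E(O_t^p)$ is a power series in $t$ with nonnegative coefficients.

Hence $M(t)\leqslant M(t_0)$ for $t\leqslant t_0$. For $t\geqslant t_0$ we have $t=t_0^{\alpha(t)}$, and Hölder's inequality gives
$$M(t)\leqslant M(t_0)^{\alpha(t)}M(1)^{1-\alpha(t)}.$$
Since $M(1)\leqslant4^p$, it remains to prove that $\|O_{t_0}\|_p\leqslant5k/R+K_R\sqrt{p/n}$.

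*The common graph.* Put $H=G_{t_0}$. Call a connected component of $H$ *light* if it has fewer than $R$ edges. A light component has at most $kR$ vertices. Let $D$ be the proportion of vertices outside the light components.

Every edge of the component of vertex $1$ ends a chain of distinct edges, where the first contains $1$ and each of the others meets the preceding one. The mean number of such chains is at most $\sum_{i\geqslant1}(k^2ct_0)^i\leqslant1$. Therefore $\mathbb ED\leqslant1/R$. Adding an edge affects at most $k$ light components, so $D-\mathbb ED$ is small.

*A random automorphism.* Consider the group of automorphisms of $H$ that fix all the vertices outside the light components. Given $(H,G,G')$, let $\pi$ be uniform in this group. Conditionally on $(H,G)$, the graph $\pi^{-1}G'$ has the same law as $G'$. So $O_{t_0}$ has the same law as
$$Y=\int w(G,e)\,w(G',\pi e)\,\nu(de).$$

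Fix the three graphs, and reveal the restrictions of $\pi$ to the light components one at a time, as in [16]. At any step, two possible outcomes are related by composition with an automorphism supported on at most two light components not yet used as images. This composition is a bijection between the two sets of possible values of $\pi$, and it changes $Y$ by $O(R/n)$. There are at most $n$ steps. By Azuma's inequality, $Y$ differs from its mean over $\pi$ by a small variable.

This mean is $\nu(\bar w\bar w')$, where $\bar w$ and $\bar w'$ are the averages of $w(G,\cdot)$ and $w(G',\cdot)$ over the orbits of the group. Its absolute value is at most $2\nu(|\bar w|)$.

Let $\xi$ range over the finitely many classes of rooted connected graphs with fewer than $R$ edges. Let $V_\xi$ be the set of vertices whose rooted component in $H$ is of class $\xi$. Put
$$T_{j,\xi_1,\dots,\xi_k}=\int_{\{j\}\times V_{\xi_1}\times\dots\times V_{\xi_k}}w(G,e)\,\nu(de).$$
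In each of these domains, the edges whose $k$ vertices lie in distinct components form a single orbit. The edges with two vertices in the same light component have mass $O(R/n)$. Those with a vertex outside the light components have mass at most $kD$. Consequently
$$|\nu(\bar w\bar w')|\leqslant2\sum_{j,\xi_1,\dots,\xi_k}|T_{j,\xi_1,\dots,\xi_k}|+4kD+O(R/n).\tag{8}$$

*Conditioning on $G$.* Let $T$ be one of the terms of this sum. Given $G$, the graph $H$ is obtained by keeping each edge independently with probability $t_0$. Each choice changes $T$ by $O(R/n)$. Moreover $T$ is bounded, and $|G|\leqslant2cn$ outside an event of exponentially small probability. By Azuma's inequality, $T-\mathbb E(T\mid G)$ is small.

The event $\{v\in V_\xi\}$ depends only on which edges of $N_R(G,v)$ are kept. Its conditional probability is therefore a function of the $R$-type of $v$. These events are conditionally independent for vertices at mutual distances greater than $2R$ in $G$.

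In $\mathbb E(T\mid G)$, replace each joint probability by the product of the $k$ marginal probabilities. The result is zero, because $w$ sums to zero over each type. Hence
$$|\mathbb E(T\mid G)|\leqslant k^2d(G),$$
where $d(G)$ is the proportion of ordered pairs of vertices at distance at most $2R$.

Let $d_L$ be the proportion of vertices $v$ such that $|N_{2R}(G,v)|>L$. Then $d(G)\leqslant d_L+(kL+1)/n$. By (∗), $d_L-\mathbb Ed_L$ is small, and $\mathbb Ed_L\to0$ uniformly in $n$ as $L\to\infty$. Choose $L$, depending on $R$, so that the total contribution of $\mathbb Ed_L$ to (8) is at most $1/R$.

Then $|Y|$ is at most $(4k+1)/R$ plus a small variable. □

*Proof of Theorem* 1.1. – Write
$$g_t-\hat g_t=\mathbb E^t[w(G,\cdot)]+\sum_{\omega\in\Omega}r_\omega+r,$$
where
$$r_\omega(e)=\mathbb E^t\big\{A_\omega(G)\big[\mathbf 1(\omega(G,e)=\omega)-b_\omega(t,e)\big]\big\},$$
$$r(e)=\mathbb E^t\big[A_{\omega(G,e)}(G)\,\mathbf 1(\omega(G,e)\notin\Omega)\big].$$

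The squared $\nu$-norm of the first term is $\mathbb E^t(O_t)$. Lemma 1.2 controls it, with $\alpha(t)\geqslant\alpha(1-\varepsilon)>0$.

Next, put $X=X_{\omega,\omega}$. Writing $r_\omega^2$ with the two copies $G$ and $G'$, and using $|A_\omega|\leqslant1$, we get
$$\|r_\omega\|_\nu^2\leqslant\mathbb E^t\big|X-\mathbb E(X\mid G_t,G)-\mathbb E(X\mid G_t,G')+\mathbb E(X\mid G_t)\big|.$$
The $\mathbb L^p$ norm of the right-hand side is at most $4\|X-\mathbb EX\|_p$. So $\|r_\omega\|_\nu^2$ is small.

Finally, $\|r\|_\nu^2\leqslant\mathbb E^t\nu\{e:\omega(G,e)\notin\Omega\}$. This bound differs from its mean by a small variable. For a suitable finite $\Omega$ and large $n$, the mean is as close to zero as we wish.

We can thus choose $R$, then $\Omega$, then $\delta$ and $n_0$, so that $\|g_t-\hat g_t\|_\nu$ has $\mathbb L^{2p}$ norm at most $\varepsilon/3$ for $p=2\lceil\delta n\rceil$ and all $t\leqslant1-\varepsilon$. Markov's inequality proves (2).

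We may assume that $\delta\leqslant\min\{1/4,1/(32c)\}$. Apply Lemma 1.1 to $h=g-\hat g$, with $B=2$. For $|\theta|\leqslant\delta$, the left-hand side of (3) is at most
$$\theta^2Q\leqslant cn\theta^2\big[4\varepsilon+\varepsilon^2+4\exp(8cn\theta^2-\delta n/2)\big].$$
The exponent is at most $-\delta n/4$, so (3) holds after increasing $n_0$. □

*Proof of the corollary.* – By scaling, we may take $B=1$. Fix $t\in(0,1)$ and $\varepsilon<1-t$. By (H),
$$\|\hat g_t\|_\nu^2=\sum_{\omega,\omega'\in\Omega}a_\omega(t)\,a_{\omega'}(t)\,\mathbb E^t(X_{\omega,\omega'})$$
converges exponentially. As $\varepsilon$ is arbitrary, (2) shows that $\|g_t\|_\nu^2$ converges exponentially to a constant $\gamma_t$.

By the second inequality of Lemma 1.1,
$$\mathbb E_{\theta_nI_t(g)}\big(\|g_t\|_\nu^2\big)\longrightarrow\gamma_t\qquad\text{whenever }\theta_n\to0.$$
The first inequality of that lemma and dominated convergence give (4), with $\gamma=c\int_0^1\gamma_t\,dt$. Likewise
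$$\frac{\mathbb V(f)}n=c\int_0^1\mathbb E\|g_t\|_\nu^2\,dt\longrightarrow\gamma.$$

Suppose that $\gamma>0$. Since (4) holds for all sequences, there is $\delta'>0$ such that, for large $n$,
$$\log\mathbb E\exp(\theta Z)\leqslant(1+\varepsilon)\frac{\theta^2}2\mathbb V(f),\qquad|\theta|\leqslant\delta'.$$
The choice $\theta=\pm x/\mathbb V(f)$ gives (5).

For (6) we use the Gärtner–Ellis theorem [8, Theorem 2.3.6]. It states that if normalised log-Laplace transforms converge everywhere to a finite differentiable function, then a large deviation principle holds, with the Legendre transform as rate function. With (4), it yields
$$\frac n{x_n^2}\log\mathbb P(\pm Z\geqslant x_n)\longrightarrow-\frac1{2\gamma}\qquad\text{whenever }\sqrt n\ll x_n\ll n.\tag{9}$$
If (6) failed for all choices of $\delta$ and $K$, we could extract a sequence contradicting (9). □

## 2. Free energies at an arbitrary positive temperature

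Let $S$ be a finite set of spins. We are given a vertex weight $\psi_\circ$ on $S$ and edge weights $\psi_j$ on $S^k$. For $e=(j,v_1,\dots,v_k)$ and $\sigma\in S^n$, write $\psi_e(\sigma)=\psi_j(\sigma_{v_1},\dots,\sigma_{v_k})$. The partition function and the free energy are
$$\mathcal Z(G)=\sum_{\sigma\in S^n}\prod_{v=1}^n\psi_\circ(\sigma_v)\prod_{e\in G}\psi_e(\sigma),\qquad f(G)=\log\mathcal Z(G).$$
The expectation under the corresponding Gibbs measure is denoted by $\langle\cdot\rangle$. We consider four models.

- (a) *The hard-core model:* $k=2$, $|J|=1$, $S=\{0,1\}$, $\psi_\circ(s)=\exp(\beta s)$ with $\beta\in\mathbb R$, and $\psi(s_1,s_2)=1-s_1s_2$.
- (b) *The Potts antiferromagnet:* $k=2$, $|J|=1$, $S=\{1,\dots,q\}$ with $q\geqslant2$, and $\psi(s_1,s_2)=\exp[-\beta\mathbf 1(s_1=s_2)]$.
- (c) *The spin glass:* $k=2$, $J=S=\{-1,1\}$, and $\psi_j(s_1,s_2)=\exp(\beta js_1s_2)$.
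- (d) *Random $k$-SAT:* $k\geqslant2$, $S=\{0,1\}$, $J=S^k$, and $\psi_j(s)=\exp[-\beta\mathbf 1(s=j)]$.

In (b), (c) and (d), $\psi_\circ=1$ and $0<\beta<\infty$. In all four cases $\Delta_ef=\log\langle\psi_e\rangle$ is bounded. For (a), this is because any vertex is empty with probability at least $1/(1+\exp\beta)$.

**THEOREM 2.1.** – *In each of the models* (a)–(d)*, for every $c>0$ and every $\beta$ as above, the free energy satisfies* (H) *and $\gamma>0$. Consequently* (4), (5), (6) *and* (9) *hold.*

Since (4) holds along every sequence, it can be restated as follows.

**COROLLARY 2.1.** – *In these four models,*
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{0<|\theta|\leqslant\delta}\left|\frac{\log\mathbb E(\mathcal Z^\theta)-\theta\,\mathbb E\log\mathcal Z}{\theta^2\,\mathbb V(\log\mathcal Z)/2}-1\right|=0.$$

*Remark* 2.1. – In the replica method, $\theta$ is the number of replicas. The corollary says that the limits $n\to\infty$ and $\theta\to0$ may be exchanged up to second order, on both sides of $\theta=0$.

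*Remark* 2.2. – We do not claim that $A_\omega(G)$ itself is concentrated. This is not expected when replica symmetry is broken. The average over the edges arriving after time $t$ is essential, and it is used in Lemma 2.2.

A *local observable* is a bounded function $\phi(G,v,\sigma)$ of the isomorphism class of $N_R(G,v)$ decorated with its spins. Neither the function nor $R$ depends on $n$.

**LEMMA 2.1.** – *For any local observable $\phi$, the average $n^{-1}\sum_v\langle\phi(G,v,\sigma)\rangle$ converges exponentially.*

*Proof.* – After scaling $\phi$ and increasing $R$ by one, we may assume that $|\phi|\leqslant1$ and that $\phi$ involves only spins at distance less than $R$ from $v$. The proportions of the tree types converge exponentially to numbers whose sum is one. So we may also assume that $\phi$ vanishes unless $v$ has one given tree type.

For $\mathbf x\in[-1,1]^n$, put
$$f(G;\mathbf x)=f(G)+\log\Big\langle\exp\sum_vx_v\,\phi(G,v,\sigma)\Big\rangle.$$
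By (∗), changing one edge or one spin changes the sum in the exponent by a bounded amount. Hence $f(\cdot\,;\mathbf x)$ has differences bounded by a constant $L$, independent of $n$ and $\mathbf x$. In model (a) we use here that emptying a vertex changes the weight of an admissible configuration by a bounded factor. Moreover $f(G;\mathbf x)$ is $1$-Lipschitz in each $x_v$, and is additive over disjoint unions.

*An auxiliary model.* A *unit* is a graph on $b$ vertices made of $m_0$ disjoint rooted trees and at least one further vertex. Among the trees, $m_\tau$ are of $R$-type $\tau$. The further vertices are isolated. The vertices at distance less than $R$ from a root are *closed*. The other $b'$ vertices are *open*.

Take $\ell$ disjoint units on $n=\ell b$ vertices. Add those edges of a Poisson graph of intensity $cn\nu$ whose vertices are all open. The added edges are uniform on the open vertices, with total intensity $c'\ell$, where $c'=cb(b'/b)^k$. They do not change the types of the roots.

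Let $F(x_1,\dots,x_\ell)$ be the mean of $f(\cdot\,;\mathbf x)$ in this model, when $\mathbf x$ equals $x_i$ on the roots of unit $i$ and vanishes elsewhere. We claim that
$$F(x_1,\dots,x_{\ell+\ell'})\geqslant F(x_1,\dots,x_\ell)+F(x_{\ell+1},\dots,x_{\ell+\ell'}).\tag{10}$$

This is the interpolation argument of [1,9,11]. Let $\rho$ be a probability on the vertices. For a given perturbed Gibbs measure, let $\mathcal D(\rho)$ be the mean of $\log\langle\psi_e\rangle$, when $e$ has a uniform mark and independent vertices of law $\rho$. Up to a positive constant factor, $\psi_e=1-\kappa_e$, where the factor is $\cosh\beta$ in (c) and $1$ otherwise. With independent samples $\sigma^1,\sigma^2,\dots$,
$$\log\langle1-\kappa_e\rangle=-\sum_{r\geqslant1}\frac1r\Big\langle\prod_{a=1}^r\kappa_e(\sigma^a)\Big\rangle.$$
Up to a nonnegative factor, the mean over $e$ of the product is

- in (a) and (c), $\big(\sum_v\rho(v)\prod_a\sigma^a_v\big)^2$, the factor being zero for odd $r$ in (c);
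- in (b), $\sum_{s\in S^r}\rho\{v:(\sigma_v^1,\dots,\sigma_v^r)=s\}^2$;
- in (d), $\rho\{v:\sigma_v^1=\dots=\sigma_v^r\}^k$.

These expressions are convex in $\rho$, so $\mathcal D$ is concave.

Let $\rho_1$ and $\rho_2$ be uniform on the open vertices of the two groups of units, and let $\rho=(\ell\rho_1+\ell'\rho_2)/(\ell+\ell')$. Interpolate linearly from the Poisson intensity of the two separate models to that of the joint model. The derivative of the mean free energy is
$$c'\,\mathbb E\big[(\ell+\ell')\mathcal D(\rho)-\ell\mathcal D(\rho_1)-\ell'\mathcal D(\rho_2)\big]\geqslant0,$$
which proves (10).

Write $F_\ell(x)=F(x,\dots,x)$, with $\ell$ arguments. By superadditivity, $F_\ell(x)/(\ell m_0)$ has a limit $\mathcal F(x)$. It is finite because the differences are bounded.

*Random signs.* Take $2\ell$ units, the first $\ell$ with parameter $x$ and the others with parameter $-x$. Pair each root $v$ of unit $i\leqslant\ell$ with its copy $v'$ in unit $\ell+i$. Exchanging the trees of $v$ and $v'$ preserves the law of the graph. The mean free energy is therefore unchanged if the perturbation is replaced by
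$$x\sum_{(v,v')}\epsilon_v\big[\phi(\cdot,v,\sigma)-\phi(\cdot,v',\sigma)\big],$$
with arbitrary signs $\epsilon_v$.

Average over independent uniform signs. Jensen's inequality, the bound $\cosh(2x)\leqslant\exp(2x^2)$ and (10) give
$$F_\ell(x)+F_\ell(-x)\leqslant F_{2\ell}(0)+2x^2\ell m_0.$$
Hence
$$\mathcal F(x)+\mathcal F(-x)-2\mathcal F(0)\leqslant2x^2.\tag{11}$$

*Comparison with $G$.* Put $\ell=\lfloor n/b\rfloor$ and $m=\ell m_0$. Let $f_x(G)$ be the value of $f(G;\mathbf x)$ for $\mathbf x=x\mathbf 1_{[m]}$. We show that, for any $\delta\in(0,1)$, the unit can be chosen so that
$$\limsup_n\Big|\frac{\mathbb Ef_x(G)}m-\mathcal F(x)\Big|\leqslant\delta,\qquad|x|\leqslant1.\tag{12}$$
Replacing $n$ by $\ell b$ changes $\mathbb Ef_x(G)$ by $O(1)$, so we assume that $n=\ell b$.

Let $|\tau|$ be the number of edges of $\tau$, and let $\Theta=\sum_\tau(1+|\tau|)\mathsf p(\tau)<\infty$. Given $\eta>0$, choose integers $m_\tau$, finitely many of them nonzero, such that
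$$\sum_\tau(1+|\tau|)\Big|\frac{m_\tau}{m_0}-\mathsf p(\tau)\Big|\leqslant\eta.$$
The integer $b$ will be a large multiple of $m_0$.

Regard the vertices of $[m]$ as the roots of $G$. Let $C$ be the set of vertices at distance less than $R$ from a root, and let $H$ consist of the edges of $G$ that meet $C$. For any possible value $(C_0,H_0)$, the event $\{(C,H)=(C_0,H_0)\}$ depends only on the edges meeting $C_0$. So, given $(C,H)$, the edges avoiding $C$ still form a Poisson process with their original intensity.

Call a root $v$ *clean* if $N_R(G,v)$ is a tree sharing no vertex with the neighbourhood of another root. The probability that another root lies within distance $2R$ of $v$ is at most $Km_0/b$, where $K$ depends only on $R$, $k$ and $c$. The number $n_\tau$ of clean roots of type $\tau$ therefore satisfies
$$\limsup_n\mathbb E\Big|\frac{n_\tau}m-\mathsf p(\tau)\Big|\leqslant\frac{Km_0}b.$$

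For each $\tau$, match $\min\{n_\tau,\ell m_\tau\}$ clean trees with trees of the same type in the $\ell$ units. We now count roots and edges together. For $b$ large and then $n$ large:

- the matched trees of $H$ contain on average at least $m(\Theta-2\eta)$ of them;
- $H$ and its roots contain on average at most $m(\Theta+\eta)$;
- the $\ell$ units contain at most $m(\Theta+\eta)$.

The total number $U$ of unmatched roots and edges, on both sides, thus has mean at most $6\eta m$.

Relabel the vertices so that the matched trees coincide. Then $C$ differs from the set of closed vertices by at most $kU$ vertices. Build the remaining edges of both models from one Poisson graph. Given $(C,H)$, these edges differ on average in at most $k^2cU$ places. By the Lipschitz properties of $f(G;\mathbf x)$,
$$|\mathbb Ef_x(G)-F_\ell(x)|\leqslant6(1+L)(1+k^2c)\,\eta m.$$
A suitable choice of $\eta$ gives (12).

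*End of the proof.* The function $x\mapsto f_x(G)$ is convex. For $x>0$ it follows that
$$\frac{f_0-f_{-x}}{mx}\leqslant\frac1m\sum_{v\leqslant m}\langle\phi(G,v,\sigma)\rangle\leqslant\frac{f_x-f_0}{mx}.$$
Take $x=\sqrt\delta$. By (7) and (12), outside an event of exponentially small probability,
$$|f_y/m-\mathcal F(y)|\leqslant2\delta\qquad\text{for }y\in\{-x,0,x\}.$$
By (11), the average over $[m]$ then lies in a fixed interval of length at most $2x+8\delta/x=10\sqrt\delta$.

Up to $O(1)$ vertices, $[n]$ is the union of $b/m_0$ disjoint blocks of size $m$. By symmetry, the same conclusion holds for each block, with the same interval. A union bound extends it to the average over $[n]$, up to $O(1/n)$. As $\delta$ is arbitrary, the lemma follows. □

The increment $\log\langle\psi_e\rangle$ is not linear in the Gibbs measure, and the vertices of $e$ are usually far apart. So Lemma 2.1 does not apply to it directly. We will recover it from small trees that arrive after time $t$.

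Let $\Gamma$ be a tree with at least one edge, and with $r\geqslant1$ distinguished vertices called *terminals*. Its other vertices are *private*. Multiply the weights of its edges and of its private vertices, and sum over the private spins. This defines a function $\Psi$ on $S^r$. Let also $\chi:S^r\to\{0,1\}$. Given $v_1,\dots,v_r\in[n]$, both functions are evaluated at $(\sigma_{v_1},\dots,\sigma_{v_r})$.

Fix tree $R$-types $\tau_1,\dots,\tau_r$. Let $\operatorname{Av}$ denote the average over all $(v_1,\dots,v_r)$ having these types in $G$, or $0$ if there are none.

**LEMMA 2.2.** – *For every $t\in(0,1)$, the variable*
$$\mathbb E^t\operatorname{Av}\frac{\langle\chi\Psi\rangle}{\langle\Psi\rangle}$$
*converges exponentially.*

*Proof.* – A copy of $\Gamma$ in $G$ is an injection $\iota$ of its vertices into $[n]$, together with a choice of one occurrence in $G$ of each edge of $\iota\Gamma$. Call the copy *admissible* if, in $G-\iota\Gamma$, the terminals have types $\tau_1,\dots,\tau_r$ and the private vertices are isolated. All the vertices of an admissible copy have bounded degree. So any vertex or edge belongs to a bounded number of admissible copies.

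Let
$$Y=\frac1n\sum\langle\chi\rangle,$$
where the sum is over the admissible copies and $\chi$ is evaluated at the terminals. Grouping the copies by their first terminal shows that $Y$ is the average of a local observable. By Lemma 2.1, it converges exponentially.

Let $Y^\circ$ be the same sum restricted to the copies whose edges all arrive after time $t$. Given $G$, the edges do so independently, with probability $1-t$. By Azuma's inequality, $Y^\circ-(1-t)^{|\Gamma|}Y$ converges exponentially to zero. Hence $Y^\circ$ converges exponentially, and so does $\mathbb E^t(Y^\circ)$.

We now compute $\mathbb E^t(Y^\circ)$ in another way. A Poisson variable $P$ of mean $\lambda$ satisfies $\mathbb E[P\,h(P-1)]=\lambda\mathbb Eh(P)$. Apply this to the multiplicities in $G-G_t$ of the edges of $\iota\Gamma$, for which $\lambda=(1-t)cn^{1-k}/|J|$. The tree $\Gamma$ has $(k-1)|\Gamma|+1$ vertices, and we obtain
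$$\mathbb E^t(Y^\circ)=\Big(\frac{(1-t)c}{|J|}\Big)^{|\Gamma|}n^{-(k-1)|\Gamma|-1}\sum_\iota\mathbb E^t\big[\mathbf 1(E_\iota)\,\langle\chi\rangle_{G+\iota\Gamma}\big].$$
Here $E_\iota$ is the event that, in $G$, the images of the terminals have the prescribed types and the images of the private vertices are isolated. On this event, summing over the private spins gives
$$\langle\chi\rangle_{G+\iota\Gamma}=\frac{\langle\chi\Psi\rangle}{\langle\Psi\rangle}.$$

After this substitution, allowing non-injective maps $\iota$ changes the result by $O(1/n)$. The normalised sum then factors. It is $\operatorname{Av}(\langle\chi\Psi\rangle/\langle\Psi\rangle)$, times the proportions of vertices of types $\tau_1,\dots,\tau_r$, times a power of the proportion of isolated vertices. All these proportions converge exponentially to positive constants, and the lemma follows. □

For $y>0$ and $u\in[0,1]$, put
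$$h_y(u)=\frac{yu}{1-u+yu}.$$

**LEMMA 2.3.** – *Let $y_l\neq1$ be positive numbers tending to $1$. Then the constants and the functions $h_{y_l}$ span a dense subspace of $C[0,1]$.*

*Proof.* – Suppose that a signed measure annihilates all these functions. The integral of $h_y$ against it is analytic near $y=1$ and vanishes along the sequence $y_l$. It therefore vanishes identically near $1$. Now
$$h_y(u)=u-(1-u)\sum_{i\geqslant1}(1-y)^iu^i.$$
So the measure annihilates $1$, $u$ and $(1-u)u^i$ for $i\geqslant1$, hence all polynomials. It is zero, and the Hahn–Banach theorem concludes the proof. □

*Proof of Theorem* 2.1. – Suppose that we have trees $\Gamma_l$ whose functions $\Psi$ are proportional to $\Psi_0\,y_l^{\chi}$, with $\Psi_0$ and $\chi$ fixed and $y_l$ as in Lemma 2.3. Put $u=\langle\chi\Psi_0\rangle/\langle\Psi_0\rangle$. For $\Gamma_l$, the ratio in Lemma 2.2 is $h_{y_l}(u)$. By uniform approximation,
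$$\mathbb E^t\operatorname{Av}h(u)\ \text{ converges exponentially for every }h\in C[0,1].\tag{13}$$
It remains to construct such trees. Fix a tree-like type $\omega=(j,\tau_1,\dots,\tau_k)$.

*Models* (b) *and* (c). Let $\Gamma_l$ be a path with $l$ edges, whose two ends are the terminals. In (c), give all its edges the mark $1$. Take $\Psi_0=1$ and $\chi=\mathbf 1(s_1=s_2)$. With $a=1-\exp(-\beta)$, multiplication of the transfer matrices gives
$$y_l=1+\frac{q(-a)^l}{(q-a)^l-(-a)^l}\quad\text{in (b)},\qquad y_l=\frac{1+\tanh^l\beta}{1-\tanh^l\beta}\quad\text{in (c)}.$$
Both sequences tend to $1$ and avoid $1$. The increment $\log\langle\psi_e\rangle$ is a continuous function of $u=\langle\mathbf 1(\sigma_{v_1}=\sigma_{v_2})\rangle$. So (13) proves (H).

*Models* (a) *and* (d). There is a spin $s^*$ such that $\psi_j=1$ whenever the first argument is $s^*$. Namely, $s^*=0$ in (a) and $s^*=1-j_1$ in (d). Take $\chi=\mathbf 1(s_1=s^*)$, and put
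$$u_0=\langle\chi\rangle,\qquad u_1=\frac{\langle\chi\psi_e\rangle}{\langle\psi_e\rangle}.$$
Since $\chi\psi_e=\chi$, we have
$$\Delta_ef=\log u_0-\log u_1.$$
Moreover $u_1\geqslant u_0$, and $u_0$ is bounded below by a positive constant, because the type $\tau_1$ fixes the degree of $v_1$. So we may replace the logarithm by a continuous function on $[0,1]$. It is thus enough to prove (13) for $u_0$ and for $u_1$.

For $u_0$ we need trees with one terminal and $\Psi_0=1$.

In (a), join the terminal to a private vertex that has $l$ further private neighbours. With $z=\exp\beta$, this gives
$$y_l=1+z(1+z)^{-l}.$$

In (d), call a clause satisfied when its weight is $1$. Put the terminal in a clause satisfied by the value $s^*$, together with $k-1$ private vertices. Put one of these private vertices in $l$ further clauses, all of whose other vertices are new and private. Choose the marks so that the same value of that vertex satisfies all its $l+1$ clauses. With $a=1-\exp(-\beta)$ and $\vartheta=1-2^{1-k}a\in(0,1)$, this gives
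$$y_l=\Big(1-2^{2-k}a\,\frac{\vartheta^l}{1+\vartheta^l}\Big)^{-1}.$$

In both cases $y_l\neq1$ and $y_l\to1$.

For $u_1$, attach the same trees to the first vertex of an edge of mark $j$, and take the $k$ vertices of this edge as terminals. Then $\Psi_0=\psi_j$, with the same numbers $y_l$. This proves (H).

*Positivity of $\gamma$.* By Jensen's inequality,
$$\mathbb V(f)\geqslant cn\,[\mathbb E\,\nu(\Delta f)]^2.$$
The vertices of a uniform edge are distinct and isolated in $G$ with probability bounded away from zero. In (a), (b) and (d), $\Delta_ef$ is always nonpositive, and it is a negative constant on this event. In (c), its average over the two marks is nonnegative by the Cauchy–Schwarz inequality, and equals $\log\cosh\beta>0$ on this event. Hence $\gamma>0$ in all four models. □

## 3. Extension to a fixed number of edges and to simple graphs

We now return to functions of a fixed number of independent variables, which is the setting of [2].

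**THEOREM 3.1.** – *Let $\sqrt n\ll x_n\ll n$.*

(i) *Let $f$ satisfy the hypotheses of Corollary* 1.1*, as the four free energies do. Then $\mathbb E\,\nu(\Delta f)$ has a limit $\mu$, and $\tilde\gamma=\gamma-c\mu^2$ is nonnegative. Let $X$ be the graph formed by $N=\lfloor cn\rfloor$ independent edges of law $\nu$. Then*
$$\frac n{x_n^2}\log\mathbb P\big(\pm[f(X)-\mathbb Ef(X)]\geqslant x_n\big)\longrightarrow-\frac1{2\tilde\gamma},$$
*the limit being $-\infty$ if $\tilde\gamma=0$.*

(ii) *In the models* (a), (b) *and* (c)*, the limit* (9) *also holds on the simple Erdős–Rényi graph with edge probability $2c/n$ and independent uniform marks.*

*Proof.* – (i) Every linear combination of $f$ and $|G|$ satisfies (H), so its variance divided by $n$ converges. The covariance of $f(G)$ and $|G|$ is $cn\,\mathbb E\,\nu(\Delta f)$. Hence $\mu$ exists.

Put $\tilde f(G)=f(G)-\mu|G|$. The limiting normalised variance of $a_1\tilde f+a_2|G|$ is $\tilde\gamma a_1^2+ca_2^2$. By (4) and the Gärtner–Ellis theorem, the pair
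$$x_n^{-1}\big(\tilde f(G)-\mathbb E\tilde f(G),\ |G|-cn\big)$$
satisfies a large deviation principle with speed $x_n^2/n$ and rate function
$$\frac{y_1^2}{2\tilde\gamma}+\frac{y_2^2}{2c}.$$
If $\tilde\gamma=0$, the first term is zero for $y_1=0$ and infinite otherwise.

Take a sequence of independent edges and an independent Poisson variable $M$ of mean $cn$. Let $X$ consist of the first $N$ edges and $G$ of the first $M$. Then
$$|\tilde f(G)-\tilde f(X)|\leqslant2B|M-N|,$$
and the two means differ by $O(\sqrt n)$.

The event $E=\{|M-cn|<\varepsilon x_n\}$ is independent of $X$, and its probability tends to one. Write $\tilde Z=\tilde f(G)-\mathbb E\tilde f(G)$. For large $n$,
$$\mathbb P\big(\pm\tilde Z>(1+3B\varepsilon)x_n,\ E\big)\leqslant\mathbb P\big(\pm[f(X)-\mathbb Ef(X)]\geqslant x_n\big)\leqslant2\,\mathbb P\big(\pm\tilde Z\geqslant(1-3B\varepsilon)x_n\big).$$
Apply the large deviation principle to both sides, and let $\varepsilon$ tend to zero.

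(ii) Delete the loops of $G$, and keep only the first edge between any two vertices. Each pair is then joined with probability $1-\exp(-2c/n)$. Add each missing pair independently, with a uniform mark and with the probability $O(n^{-2})$ that brings this to $2c/n$.

The number $D$ of modifications satisfies $\mathbb E\exp(D)=O(1)$. Indeed the number of loops is Poisson of mean $c$, and each pair contributes an independent factor $1+O(n^{-2})$. The free energy changes by at most $BD$. Finally $\mathbb P(D>\varepsilon x_n)=O(\exp(-\varepsilon x_n))$, which is negligible at speed $x_n^2/n$. □

## Conclusion

For functions of a sparse random graph with bounded differences, invariance under relabelling can take the place of a uniform bound on second differences. What is left to check is the exponential convergence of scalar averages. We have checked it for four spin systems at all densities and positive temperatures, and obtained the Gaussian log-Laplace estimate in its full range.

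Unlike the bounds of [2], this estimate comes with no explicit error term, because Lemma 2.1 relies on a superadditive limit. We also have no closed formula for $\gamma$. Theorem 1.1 applies to ground state energies, but our verification of (H) does not cover zero temperature.
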